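\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lone}{$\mathcal{L}_1$}
\newcommand{\clgp}{$\mathcal{CL}_1$-$\mathcal{GP}$}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Proj}{Proj}

\title{Trading Data for Bandwidth in Contraction $\mathcal{L}_1$-Adaptive Control with Mat\'ern Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the tracking tube of contraction \Lone-adaptive control with Gaussian process (GP) learning depends jointly on the number $N$ of noisy samples and the filter bandwidth $\omega$. The matched uncertainty is drawn from a Mat\'ern GP of smoothness $\beta>1$ in $d$ variables. One tube must serve all planned trajectories that keep moving and have $r$ bounded derivatives. For large $N$ and $\omega$, space-filling data and sufficiently fast adaptation, the tube radius is, with any prescribed probability below one, at most a constant times
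\[
\frac{\ell^{\beta}}{\omega}\sqrt{\ell^{1-1/r}+\min\{1,\omega\ell\}\log N},\qquad \ell=N^{-1/(2\beta+d)}.
\]
If the planner has some room to maneuver, a matching lower bound holds for this controller under every adaptive sampling rule and every learner with bounded expected $C^1$ norm. In this setting, at a fixed bandwidth and for $r\ge2$, the tube shrinks polynomially faster than the uniform error of any learned model. Over an intermediate range of bandwidths it shrinks only like $\omega^{-1/2}$.
\end{abstract}

\section{Introduction}

A motion planner can avoid obstacles if it knows the radius of a tube that contains the tracking error. The \clgp{} framework of Gahlawat et al.~\cite{gahlawat} offers two ways to reduce this radius. One can raise the bandwidth of the \Lone{} filter, which costs robustness, or collect more data for a GP model of the uncertainty. The framework is planner-agnostic: the radius is fixed before the trajectory is chosen. In the simulations of~\cite{gahlawat}, learning allows both the radius and the bandwidth to be lowered. It is natural to ask for the rate of this exchange. How much data replaces how much bandwidth?

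The certificate of~\cite{gahlawat} is built from uniform bounds on the model error and its derivatives, divided by the bandwidth. It thus treats the vehicle as if it met the largest model error at all times. However, the error of a well-trained model oscillates on a short length scale, and a moving vehicle averages it. A planner may undo part of this averaging by following a curve along which the error mostly has one sign. The actual tube depends on how well a smooth curve can do so before the filter reacts.

\subsection{Our Contributions}

We first identify the feature of the model error that determines the tube. Consider a smooth system with a control contraction metric, an uncertainty and a model with bounded $C^1$ norms, and a large bandwidth $\omega$ and adaptation rate $\Gamma$. Up to constant factors and a term $\Gamma^{-1/2}$, the tube radius \emph{equals the largest integral of the model error along a plan of duration at most $1/\omega$} (Theorem~\ref{thm:control}).

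We then find the order of this quantity, including logarithms, for Mat\'ern priors of smoothness $\beta>1$ and moving plans with $r$ bounded derivatives (Theorem~\ref{thm:stat}). Ordinary GP regression on space-filling data attains the upper bound. Under a local maneuverability assumption, the lower bound holds for all learners and all adaptive sampling rules. The two results give the joint law in the abstract (Theorem~\ref{thm:main}). It has three bandwidth regimes, and it shows that smoother planners need polynomially less data at a fixed bandwidth. The results concern orders of magnitude, and we do not compute the constants.

\subsection{Related Work}

The controller combines control contraction metrics~\cite{manchester} with \Lone{} adaptive control~\cite{hovakimyan}. Its tubes were derived in~\cite{lakshmanan} and extended to learned models in~\cite{gahlawat}, using the invariance of the metric under matched perturbations~\cite{lopez}. Later work treats neural network models through pointwise disturbance estimation~\cite{zhao}. The effect of GP training data on tracking is studied in~\cite{lederer19,lederer20,lederer23}. In particular, \cite{lederer23} obtains vanishing tracking errors from a measure of data density along the reference. These guarantees rest on bounds for the magnitude of the model error, so they do not use cancellation along the trajectory. Corollary~\ref{cor:uniform} shows that no sharpening of uniform error bounds can recover our fixed-bandwidth rate.

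It is known in statistics that integration along \emph{one} curve improves the rate of estimation. See~\cite{koltchinskii,chang} for integral curves of noisy vector fields, and~\cite{chen} for minimax rates for integrals over a submanifold. A planner-agnostic tube requires simultaneous control of an infinite-dimensional family of curves, and this changes the exponent. The role of metric entropy in optimizing a regular curve through a random environment appears in~\cite{ariascastro}. Our proofs also use sampling inequalities~\cite{wendland}, classical Gaussian inequalities~\cite{gine}, the usual hypercube of bump functions~\cite{tsybakov}, and a near-identity change of variables from averaging theory~\cite{sanders}. To our knowledge, the two-sided characterization of the tube and its joint law in $N$, $\omega$ and $r$ are new.

\section{Preliminaries and Problem Statement}

The plant is
\begin{equation}\label{eq:plant}
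\dot x=f(x)+B(x)\big(u+h(\xi,x)\big),
\end{equation}
with state $x\in\R^n$, input $u\in\R^m$, unknown function $h$, and known parameter $\xi(t)\in\R^{d-n}$, which may be absent. We write $z=(\xi,x)\in\R^d$, denote the columns of $B$ by $b_j$, and use $|\cdot|$ for Euclidean and induced norms. Planning takes place in a compact set $\mathcal Z$ contained in the interior of a closed cube $\mathcal Q\subset\R^d$. We set $\|g\|_{C^1}=\max_{\mathcal Q}|g|+\max_{\mathcal Q}|\nabla g|$.

\begin{assumption}\label{as:plant}
The functions $f$ and $B$ are smooth on $\R^n$, and $B$ has full column rank.
\end{assumption}

\begin{definition}\label{def:plan}
Fix an integer $r\ge1$ and constants $L,v,t_0>0$. A \emph{plan} is a curve $z_d=(\xi,x_d):[0,T_f]\to\mathcal Z$, of any duration $T_f>0$, such that
\begin{itemize}
\item[(P1)] $\dot x_d=f(x_d)+B(x_d)a$ almost everywhere, for some measurable $a$;
\item[(P2)] $z_d\in W^{r,\infty}$ and $|z_d^{(k)}|\le L$ for $1\le k\le r$;
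\item[(P3)] $|z_d(t)-z_d(t')|\ge v|t-t'|$ whenever $|t-t'|\le t_0$.
\end{itemize}
\end{definition}

The input $a=B^\dagger(x_d)(\dot x_d-f(x_d))$ is uniformly bounded, where $B^\dagger$ is the pseudoinverse. Every sub-arc of a plan is again a plan after a shift of time. Condition (P3) says that the plan keeps moving. For $v\le1$ it is automatic when $\xi$ contains the time, as in the examples of~\cite{gahlawat}.

The lower bounds require that one constant-input motion satisfy the constraints strictly, and that the input can deflect it.

\begin{assumption}\label{as:room}
There are an interior point $z_*$ of $\mathcal Z$ and vectors $\zeta\in\R^{d-n}$, $\bar a\in\R^m$ with the following properties. The vector fields
\[
V(z)=(\zeta,\,f(x)+B(x)\bar a),\qquad b(z)=(0,\,b_1(x))
\]
are linearly independent at $z_*$, and $|V(z_*)|>v$. The derivatives of orders $1,\dots,r$ of the integral curve of $V$ have norm less than $L$ at $z_*$.
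\end{assumption}

Our results and proofs remain valid if only plans with $\dot\xi\equiv\zeta$ are admitted. This covers the case in which $\xi$ is a clock with an arbitrary starting time.

\medskip
\noindent\textbf{Problem Statement:} Given $N$ noisy measurements of $h$ and a filter bandwidth $\omega$, find the order of the smallest radius that, with a prescribed probability, bounds the tracking error of the \clgp{} controller for all plans simultaneously. Decide whether a different choice of measurements or of learner can improve this order.

\medskip
The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on the fixed problem data, but never on $N$, $\omega$, $\Gamma$, the plan or its duration.

\subsection{Bayesian learning}

\begin{assumption}\label{as:gp}
The components of $h$ are independent centered stationary GPs on $\R^d$ with a Mat\'ern covariance $K(z-z')$ of smoothness $\beta>1$. The measurements are $Y_k=h(z_k)+\varepsilon_k$, $1\le k\le N$, with $z_k\in\mathcal Q$ and independent noises $\varepsilon_k\sim\mathcal N(0,\sigma^2\mathbb I_m)$, $\sigma>0$.
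\end{assumption}

We use the following standard facts~\cite{kanagawa,dacosta}. The norm $\|\cdot\|_K$ of the reproducing kernel Hilbert space is equivalent to that of the Sobolev space $H^p(\R^d)$, where $p=\beta+d/2$. The kernel is $C^2$, with $|K(z)|+|\nabla^2K(z)|\le C\exp(-c|z|)$. The samples are $C^1$, so $\E\|h\|_{C^1}<\infty$ by Fernique's theorem. The length scale that $N$ samples resolve is
\[
\ell=N^{-1/(2\beta+d)},\qquad\text{so that}\qquad \ell^{2p}=1/N .
\]

\begin{definition}\label{def:scheme}
A \emph{learning scheme} chooses each $z_k$ as a measurable function of the earlier measurements and an independent random seed. From the seed and the $N$ measurements it then produces a model $\nu\in C^1(\mathcal Q;\R^m)$.

Deterministic inputs $z_1,\dots,z_N$ are \emph{space-filling} if $\mathcal Q$ can be partitioned into $J$ congruent cubes of side at most $\ell$, each containing at least $N/(2J)$ inputs. A \emph{standard scheme} uses space-filling inputs and returns the posterior mean $\nu=\E[h\mid Y_1,\dots,Y_N]$.
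\end{definition}

Independent uniform inputs are space-filling with probability at least $1-C\ell^{-d}\exp(-c\ell^{-2\beta})$, by the Chernoff bound. They are therefore covered by conditioning on the inputs.

\subsection{\clgp{} control}

For a vector field $X$ and a metric $M$, write $L_XM=\partial_XM+M\frac{\partial X}{\partial x}+\frac{\partial X}{\partial x}^{\!\top}M$.

\begin{assumption}\label{as:ccm}
There are a smooth metric $M$ on $\R^n$ and positive constants $\underline\alpha,\overline\alpha,\lambda$ such that $\underline\alpha\mathbb I_n\preceq M\preceq\overline\alpha\mathbb I_n$. For all $(\xi,x)\in\mathcal Q$, all $j$ and all $y\ne0$,
\[
L_{b_j}M=0,\qquad B^\top My=0\ \Rightarrow\ y^\top(L_fM+2\lambda M)y<0 .
\]
\end{assumption}

This is the strong contraction metric condition used in~\cite{gahlawat}. Its non-strict form implies the strict form for every smaller $\lambda$. Let $\mathcal E(x_d,y)$ be the squared Riemannian distance between $x_d$ and $x_d+y$. It satisfies $\underline\alpha|y|^2\le\mathcal E\le\overline\alpha|y|^2$ and is smooth for small $y$.

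Given a model $\nu$, put $\hat F(\xi,x,u)=f(x)+B(x)(u+\nu(\xi,x))$. A plan is a trajectory of $\hat F$ with input $u_d=a-\nu(z_d)$. The controller of~\cite{gahlawat} is
\[
u=u_d+k_c+u_a .
\]
With $y=x-x_d$, the feedback $k_c$ is the vector $k$ of least norm that satisfies
\begin{equation}\label{eq:qp}
\partial_{x_d}\mathcal E(x_d,y)\,\dot x_d+\partial_y\mathcal E(x_d,y)\big(\hat F(\xi,x,u_d+k)-\dot x_d\big)\le-2\lambda\mathcal E(x_d,y).
\end{equation}
By the first variation formula, this is the geodesic constraint in~\cite{gahlawat}. The state predictor, adaptation law and filter are
\begin{subequations}\label{eq:l1}
\begin{align}
\dot{\hat x}&=\hat F(\xi,x,u+\hat\mu)+A_m\tilde x,\qquad \tilde x=\hat x-x,\\
\dot{\hat\mu}&=\Gamma\Proj\big(\hat\mu,-B(x)^\top P\tilde x\big),\qquad\hat\mu(0)=0,\\
u_a(s)&=-\mathcal C(s/\omega)\,\hat\mu(s).
\end{align}
\end{subequations}
Here $P\succ0$ and $A_m^\top P+PA_m\prec0$. The filter shape $\mathcal C$ is any fixed stable, strictly proper, scalar rational function with $\mathcal C(0)=1$, for instance $1/(s+1)$. The filter starts from rest. The standard continuous projection operator for the ball of radius $\Lambda$ keeps $|\hat\mu|\le2\Lambda$ and satisfies~\cite{hovakimyan}
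\begin{equation}\label{eq:proj}
(\hat\mu-\mu)^\top\big(\Proj(\hat\mu,g)-g\big)\le0\qquad\text{for all }|\mu|\le\Lambda .
\end{equation}

\begin{definition}
The \emph{tube radius} $\rho=\rho(h,\nu,\omega,\Gamma)$ is the supremum of $|x(t)-x_d(t)|$ over all plans, all times, and all Carath\'eodory solutions of the closed loop with $x(0)=\hat x(0)=x_d(0)$. It is infinite if some solution cannot be continued to the end of its plan.
\end{definition}

The model is fixed during a run. Since the supremum is taken after $h$ and $\nu$ are drawn, the planner may use the learned model in any way.

\section{The Exchange between Data and Bandwidth}

We measure the model error by what a plan can accumulate during the response time of the filter.

\begin{definition}
For a continuous function $g$ on $\mathcal Z$, the \emph{window seminorm} is
\[
[g]_\omega=\sup\left\{\left|\int_0^{T_f}g(z_d(t))\,dt\right| : z_d\text{ is a plan with }T_f\le1/\omega\right\}.
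\]
We also define
\begin{equation}\label{eq:rate}
\mathcal R(N,\omega)=\frac{\ell^\beta}{\omega}\sqrt{\ell^{1-1/r}+\min\{1,\omega\ell\}\log N}.
\end{equation}
\end{definition}

Our first theorem is statistical. It is proved in Appendix~\ref{app:stat}.

\begin{theorem}\label{thm:stat}
Let Assumptions~\ref{as:plant} and~\ref{as:gp} hold. There are constants $c,C,N_0,\omega_0$ such that the following statements hold for all $N\ge N_0$ and $\omega\ge\omega_0$.
\begin{itemize}
\item[(i)] Every standard scheme satisfies $[h-\nu]_\omega\le C\mathcal R(N,\omega)$ with probability at least $1-1/N$.
\item[(ii)] If Assumption~\ref{as:room} also holds, every learning scheme satisfies $[h-\nu]_\omega\ge c\mathcal R(N,\omega)$ with probability at least $1-N^{-c}$.
\end{itemize}
\end{theorem}

The second theorem is deterministic, and applies to any model. Its proof, in Appendix~\ref{app:control}, does not use (P3).

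\begin{theorem}\label{thm:control}
Let Assumptions~\ref{as:plant} and~\ref{as:ccm} hold, and fix the projection radius $\Lambda$. There are constants $C,\omega_0,\Gamma_0$ such that, whenever $\|h\|_{C^1}+\|\nu\|_{C^1}\le\Lambda$, $\omega\ge\omega_0$ and $\Gamma\ge\Gamma_0$,
\[
\rho\le C\big([h-\nu]_\omega+\Gamma^{-1/2}\big)\qquad\text{and}\qquad[h-\nu]_\omega\le C\big(\rho+\Gamma^{-1/2}\big).
\]
\end{theorem}

The same constants work for a smaller projection ball, as used in~\cite{gahlawat}, provided that it contains the values of $h-\nu$ on $\mathcal Q$. Combining the two theorems solves our problem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:plant}, \ref{as:gp} and~\ref{as:ccm} hold. Fix $\delta\in(0,1)$ and $\Lambda_0\ge\E\|h\|_{C^1}$, and use the projection radius $\Lambda=4\Lambda_0/\delta$. There are constants $c,C,N_0,\omega_0,\Gamma_0$ such that the following statements hold for all $N\ge N_0$, $\omega\ge\omega_0$ and $\Gamma\ge\Gamma_0$.
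\begin{itemize}
\item[(i)] For every standard scheme, with probability at least $1-\delta$,
\[
\rho\le C\big(\mathcal R(N,\omega)+\Gamma^{-1/2}\big).
\]
\item[(ii)] If Assumption~\ref{as:room} also holds, then for every learning scheme with $\E\|\nu\|_{C^1}\le\Lambda_0$, with probability at least $1-\delta$,
\[
\rho\ge c\,\mathcal R(N,\omega)-\Gamma^{-1/2}.
\]
\end{itemize}
Posterior means satisfy the norm condition in (ii) under every sampling rule. In particular, if Assumption~\ref{as:room} holds and $\Gamma\ge4(c\mathcal R)^{-2}$, a standard scheme has $\rho\asymp\mathcal R(N,\omega)$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
For a posterior mean, Jensen's inequality gives $\E\|\nu\|_{C^1}\le\E\|h\|_{C^1}\le\Lambda_0$. In both cases, Markov's inequality therefore gives $\|h\|_{C^1}+\|\nu\|_{C^1}\le\Lambda$ with probability at least $1-\delta/2$. Theorem~\ref{thm:control} applies on this event. Choose $N_0$ so that the two exceptional probabilities in Theorem~\ref{thm:stat} add up to at most $\delta/2$.
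\end{proof}

The rate~\eqref{eq:rate} has three regimes:
\begin{equation}\label{eq:regimes}
\mathcal R(N,\omega)\asymp
\begin{cases}
\ell^{\beta+\frac12-\frac1{2r}}\,\omega^{-1}, & \omega\le\ell^{-1/r}/\log N,\\[2pt]
\ell^{\beta+\frac12}\sqrt{\log N}\;\omega^{-1/2}, & \ell^{-1/r}/\log N\le\omega\le\ell^{-1},\\[2pt]
\ell^{\beta}\sqrt{\log N}\;\omega^{-1}, & \omega\ge\ell^{-1}.
\end{cases}
\end{equation}
They have a simple interpretation. The model error has size $\ell^\beta$ and varies over distances $\ell$, and a plan needs time of order $\ell^{1/r}$ to make a detour of width $\ell$. In the first regime many detours fit into one response time, so the smoothness of the planner matters. In the second, detours add little, and the error accumulates like a random walk. In the third, the filter reacts before the plan has moved a distance $\ell$, and there is no averaging.

\begin{corollary}\label{cor:uniform}
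Under Assumptions~\ref{as:plant}--\ref{as:gp}, for large $N$, every learning scheme satisfies
\[
\max_{\mathcal Z}|h-\nu|\ge c\,\ell^\beta\sqrt{\log N}
\]
with probability at least $1-N^{-c}$.
\end{corollary}

\begin{proof}
We have $[g]_\omega\le\omega^{-1}\max_{\mathcal Z}|g|$. Apply Theorem~\ref{thm:stat}(ii) with $\omega=1/\ell$.
\end{proof}

This is the familiar rate for uniform estimation. Consider any certified radius that is at least a constant times $\omega^{-1}\max_{\mathcal Z}|h-\nu|$. For $\omega>2\lambda$, the first bandwidth condition in~\cite{gahlawat} forces a radius of this kind whenever its uniform error bound holds. Take a standard scheme, a fixed bandwidth and fast adaptation. Such a certificate then exceeds the actual radius by a factor of order at least
\[
N^{(1-1/r)/(4\beta+2d)}\sqrt{\log N},
\]
however accurately the uniform error is estimated.

\section{Illustrative Examples}

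In these examples the adaptation is fast enough that the term $\Gamma^{-1/2}$ can be dropped.

\begin{example}[Integrator in a time-varying field]
Let $\dot x=u+h(t,x)$ be scalar, with $\mathcal Z$ a square and $v<1<L$. Assumption~\ref{as:ccm} holds with $M=1$, and Assumption~\ref{as:room} holds with $V=(1,0)$ and $b=(0,1)$. For $\beta=3/2$ and $r=2$ we have $\ell=N^{-1/5}$, and the three orders in~\eqref{eq:regimes} are
\[
N^{-7/20}\omega^{-1},\qquad N^{-2/5}\sqrt{\log N}\,\omega^{-1/2},\qquad N^{-3/10}\sqrt{\log N}\,\omega^{-1}.
\]
Up to logarithms, keeping the tube fixed while lowering the bandwidth requires $N\propto\omega^{-20/7}$, $N\propto\omega^{-5/4}$ and $N\propto\omega^{-10/3}$, respectively. Data replace bandwidth most cheaply in the middle regime.
\end{example}

\begin{example}[Planar quadrotor]
The vehicle in~\cite{gahlawat} has $n=6$ and $\xi=t$, so $d=7$. Take $\beta=3/2$, a fixed bandwidth, and a region on which our assumptions hold. A certificate based on the uniform error needs at least order $\rho^{-20/3}$ samples to reach a small radius $\rho$. The actual requirement is of order $\rho^{-40/7}$ for $r=2$ and $\rho^{-16/3}$ for $r=4$. These asymptotic statements make no prediction for the small data sets simulated in~\cite{gahlawat}.
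\end{example}

\begin{example}[Hovering]
Condition (P3) cannot simply be omitted. If $m=n$ and it is dropped, every constant curve in $\mathcal Z$ is a plan. Then $[g]_\omega=\omega^{-1}\max_{\mathcal Z}|g|$, and Theorem~\ref{thm:control} shows that the uniform error determines the tube at every $\omega\ge\omega_0$.
\end{example}

\section{Conclusion}

With fast adaptation, the tube of the \clgp{} controller is governed by integrals of the model error over windows of length $1/\omega$. For differentiable Mat\'ern priors and moving plans with room to maneuver, this gives its exact order in the sample size and the bandwidth. Adaptive sampling does not improve that order. We have not determined the rates for analytic kernels, or for underactuated systems that may stop at their equilibria. Theorem~\ref{thm:control} reduces both questions to estimates of the window seminorm.

\appendix

\section{Proof of Theorem~\ref{thm:stat}}\label{app:stat}

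Throughout this appendix, $N\ge3$ and $T=1/\omega\le\min\{1,t_0\}$. Put
\[
\varsigma^2=\ell^{2\beta}\,T\min\{T,\ell\},\qquad H=T\ell^{-1/r}+\log N .
\]
If $\omega\ell\le1$, then $\varsigma^2H=\mathcal R^2$. Otherwise both quantities lie between $\ell^{2\beta}T^2\log N$ and twice that number. Hence $\mathcal R\asymp\varsigma\sqrt H$.

We use four classical inequalities~\cite[Ch.~2]{gine}. Let $X$ be a centered separable Gaussian process with variances at most $\sigma_X^2$. Let $\mathsf N(\theta)$ be the covering number of its index set in the distance $(\E(X_\gamma-X_{\gamma'})^2)^{1/2}$.
\begin{itemize}
\item \emph{Dudley:} $\E\sup|X|\le C\big(\sigma_X+\int_0^{2\sigma_X}\sqrt{\log\mathsf N(\theta)}\,d\theta\big)$.
\item \emph{Sudakov:} if $J$ indices have pairwise distances at least $\theta$, then $\E\sup|X|\ge c\theta\sqrt{\log J}$.
\item \emph{Concentration:} a deviation of $\sup|X|$ from its finite mean by more than $\theta$, in a given direction, has probability at most $\exp(-\theta^2/(2\sigma_X^2))$.
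\item \emph{Anderson:} for a finite index set, adding a deterministic vector to $X$ cannot increase $\Pr\{\max|X|\le\theta\}$.
\end{itemize}

We first compare the posterior with a rescaled prior. We then show that any sampling rule leaves many independent local features undetermined, and construct plans that distinguish these features.

\begin{lemma}[Comparison with a rescaled prior]\label{lem:dom}
For a standard scheme, let $e_i$ be a component of $h-\nu$. It is a centered GP, and every finite signed measure $\mu$ on $\mathcal Z$ satisfies
\[
\Var\int e_i\,d\mu\le C\ell^{2\beta}\iint K\Big(\frac{z-z'}{\ell}\Big)\,d\mu(z)\,d\mu(z').
\]
\end{lemma}

\begin{proof}
For deterministic inputs, $e_i$ is centered Gaussian with the posterior covariance. By the Woodbury identity, this covariance is the reproducing kernel for the squared norm $\|g\|_K^2+\sigma^{-2}\sum_kg(z_k)^2$. The variance is therefore the supremum of $(\int g\,d\mu)^2$ over the unit ball of that norm.

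Take $g$ in this ball. Fix a smooth cutoff $0\le\chi\le1$ that equals one on $\mathcal Z$ and is supported in $\mathcal Q$, and put $g_0=\chi g$. Then $\|g_0\|_{H^p}\le C$ and $\sum_kg_0(z_k)^2\le\sigma^2$. Let $\epsilon\le\ell$ be the side of the cubes $Q$ in Definition~\ref{def:scheme}. For any points $z_Q\in Q$ we have the sampling inequality
\begin{equation}\label{eq:sampling}
\|g_0\|_{L^2}^2\le C\Big(\epsilon^d\sum_Qg_0(z_Q)^2+\epsilon^{2p}\int|k|^{2p}|\hat g_0(k)|^2\,dk\Big),
\end{equation}
where $\hat g_0$ is the unitary Fourier transform.

To verify~\eqref{eq:sampling}, rescale to $\epsilon=1$. Then
\[
\|g_0\|_{L^2}^2\le2\sum_Qg_0(z_Q)^2+C\sum_Q\sup_Q|\nabla g_0|^2\le2\sum_Qg_0(z_Q)^2+C\|\nabla g_0\|_{H^{p-1}}^2 .
\]
The last step holds because $p-1>d/2$. Indeed, the reproducing kernel of $H^{p-1}$ is bounded and decays exponentially, so its Gram matrix at one point from each unit cube has bounded row sums. Finally, $|k|^2(1+|k|^2)^{p-1}\le\theta+C_\theta|k|^{2p}$ for every $\theta>0$. For small $\theta$ the first term is absorbed on the left.

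Now let $z_Q$ be the input in $Q$ at which $|g_0|$ is smallest. The space-filling property gives $\epsilon^d\sum_Qg_0(z_Q)^2\le C/N$. By~\eqref{eq:sampling}, $\|g_0\|_{L^2}^2\le C\ell^{2p}$. Thus $G(z)=g_0(\ell z)$ satisfies
\[
\|G\|_{H^p}^2=\ell^{-d}\int(1+\ell^2|k|^2)^p|\hat g_0(k)|^2\,dk\le C\ell^{2p-d}=C\ell^{2\beta}.
\]
Since $\int g\,d\mu=\int G(z/\ell)\,d\mu(z)$, the reproducing property and the Cauchy--Schwarz inequality give the claim.
\end{proof}

For the lower bound, partition $\R^d$ into \emph{cells} $\ell(j+[-\frac12,\frac12)^d)$, $j\in\mathbb Z^d$, and keep those that meet $\mathcal Q$. The \emph{plateau} and the \emph{core} of a cell are the concentric closed cubes of sides $\ell/2$ and $\ell/4$. A point within $\ell/8$ of the core lies in the plateau. Fix a smooth function $0\le\phi\le1$ supported in $(-\frac12,\frac12)^d$ and equal to one on $[-\frac14,\frac14]^d$. Put $\phi_j(z)=\ell^\beta\phi(z/\ell-j)$.

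\begin{lemma}[Undetermined coefficients]\label{lem:coef}
Fix $D>0$. Any learning scheme can be realized together with a $\sigma$-field $\mathcal F$ such that the first component of $h$ has the form
\[
h_1=\bar h+\sum_js_jg_j\phi_j .
\]
Here $\nu$, $\bar h$ and the $s_j$ are $\mathcal F$-measurable, and given $\mathcal F$ the $g_j$ are independent standard normal variables. Moreover $0<s_j\le C$, and $s_j\ge c$ except on cells of total volume at most $1/D$. The constants do not depend on the scheme.
\end{lemma}

\begin{proof}
Disjointness of supports gives $\|\sum_ja_j\phi(\cdot-j)\|^2_{H^{\lceil p\rceil}}\le C\sum_ja_j^2$. Rescaling, with $\ell\le1$ and $2\beta+d=2p$, yields $\|\sum_ja_j\phi_j\|_K^2\le C\sum_ja_j^2$. By duality,
\[
\sum_j\Big(\int\phi_j\,d\mu\Big)^2\le C\iint K(z-z')\,d\mu(z)\,d\mu(z')
\]
for every finitely supported $\mu$. Hence $K(z-z')-c_1^2\sum_j\phi_j(z)\phi_j(z')$ is a covariance for some constant $c_1>0$. We may therefore realize $h_1=h_0+c_1\sum_jG_j\phi_j$, where the $G_j$ are independent standard normal variables, independent of $h_0$.

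Let $\mathcal F$ be generated by $h_0$, the other components of $h$, the seed and the measurements. Each input is determined by the seed and the earlier measurements. The likelihood of $(G_j)$ is thus a product of $N$ Gaussian factors, each involving at most one $G_j$. Given $\mathcal F$, the $G_j$ are consequently independent Gaussians with variances
\[
\Big(1+c_1^2\sigma^{-2}\sum_k\phi_j(z_k)^2\Big)^{-1}\ge\big(1+c_1^2\sigma^{-2}\ell^{2\beta}N_j\big)^{-1},
\]
where $N_j$ counts the inputs in cell $j$. The cells with $N_j>D\ell^{-2\beta}$ have total volume at most $\ell^dN\ell^{2\beta}/D=1/D$. Centering and normalizing the $G_j$ completes the proof.
\end{proof}

\begin{lemma}[Separated plans]\label{lem:plans}
Under Assumption~\ref{as:room} there are constants $D,c,T_0,N_0$ with the following property. Let $N\ge N_0$ and $T\le T_0$. Discard any cells of total volume at most $1/D$, and call the others \emph{free}. Then there is a finite family of at least $\exp(cH)$ plans of duration $T$ such that, of any two, one spends time at least $cT$ in plateaus of free cells that the other never meets.
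\end{lemma}

\begin{proof}
\emph{Step 1: Local choices.} Put $V_*=V(z_*)$ and $b_*=b(z_*)$. By linear independence, $d\ge2$ and there is $c_2>0$ with
\[
|tV_*+\alpha b_*|\ge2c_2(|t|+|\alpha|)\qquad\text{for all }t,\alpha\in\R.
\]
Set $A=(\sqrt d+1)/c_2$. For a smooth scalar function $\alpha$, consider
\begin{equation}\label{eq:detour}
\dot\gamma=V(\gamma)+b(\gamma)\dot\alpha .
\end{equation}
Solutions satisfy (P1), and $\gamma^{(k)}$ is a smooth function of $\gamma,\dot\alpha,\dots,\alpha^{(k)}$. The inequalities in Assumption~\ref{as:room} are strict. Hence there are a ball $U\subset\mathcal Z$ about $z_*$ and $\epsilon_1>0$ such that every solution in $U$ with $|\alpha^{(k)}|\le\epsilon_1$, $1\le k\le r$, is a plan. For (P3) it suffices that $|\dot\gamma-V_*|\le|V_*|-v$. We also require $|V-V_*|\le c_2$ and $|b-b_*|\le1/(16A)$ on $U$.

Let $U_0$ and $U_1$ be the concentric balls with one half and one quarter of the radius of $U$. Let $\varphi_t$ be the flow of $V$. Choose $T_0$ so that $LT_0$ is less than the radius of $U_1$, and so that the Jacobian determinant of $\varphi_t$ on $U_0$ is at most $2$ for $0\le t\le T_0$. Then the solutions just described stay in $U$ if they start in $U_0$, and $\varphi_t(U_0)\supset U_1$.

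Suppose in addition that $\alpha(0)=0$ and $0\le\alpha\le A\ell$. Let $\gamma^0$ be the integral curve of $V$ with the same initial point as $\gamma$. The function $\Delta=\gamma-\gamma^0-b(\gamma)\alpha$ vanishes at zero, and
\[
|\dot\Delta|=\Big|V(\gamma)-V(\gamma^0)-\alpha\frac{d}{dt}b(\gamma)\Big|\le C(|\Delta|+A\ell).
\]
By Gronwall's inequality, $|\Delta|\le CT_0A\ell$. After decreasing $T_0$, we obtain
\begin{equation}\label{eq:lane}
|\gamma(t)-\gamma^0(t)-\alpha(t)b_*|\le\ell/8,\qquad0\le t\le T .
\end{equation}

\emph{Step 2: Good curves.} For large $N$, the cores occupy volume at least $4^{-d}|U_1|/2$ in $U_1$. Choose $D=4^{d+1}/|U_1|$. The union $S$ of the cores of free cells then satisfies $|S\cap U_1|\ge1/D$. For each $t\in[0,T]$, the set of $z\in U_0$ with $\varphi_t(z)\in S$ therefore has volume at least $1/(2D)$. Integrating in $t$ gives a constant $c_3\in(0,1)$ and a set of points $z\in U_0$, of volume at least $c$, whose orbits spend time at least $c_3T$ in $S$ during $[0,T]$. Call these orbits \emph{good}.

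\emph{Step 3: Disjoint curves.} Suppose that the orbits of $z,z'\in U_0$ meet a common cell. Flowing backwards shows that $z'$ is within $C\ell$ of the arc $\{\varphi_t(z):|t|\le T\}$. This neighborhood has volume at most $C\ell^{d-1}$. A greedy choice thus gives at least $c\ell^{1-d}$ good orbits, no two of which meet a common cell. They have the required separation. For large $N$, the logarithm of their number is at least $c\log N$.

\emph{Step 4: Detours.} Fix one good orbit $\gamma^0$. Fix a smooth function $0\le\psi\le1$, supported in $(0,1)$ and equal to one on $[c_3/16,1-c_3/16]$. For a small constant $\epsilon$ chosen below, let $J=\lfloor\epsilon T\ell^{-1/r}\rfloor$. If $J<16/c_3$, then $H\le C\log N$ and Step~3 proves the lemma.

Otherwise, divide $[0,T]$ into $J$ blocks of length $\tau=T/J\ge\ell^{1/r}/\epsilon$. For $I\subset\{0,\dots,J-1\}$, let $\gamma^I$ solve~\eqref{eq:detour} from $\gamma^0(0)$ with
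\[
\alpha_I(t)=A\ell\sum_{i\in I}\psi(t/\tau-i).
\]
For $1\le k\le r$ we have $|\alpha_I^{(k)}|\le C\ell\tau^{-k}\le C\epsilon$. Choose $\epsilon\le1$ so that this is at most $\epsilon_1$ and $A\epsilon\le c_3/16$. Then every $\gamma^I$ is a plan satisfying~\eqref{eq:lane}, and $A\ell\le c_3\tau/16$.

The \emph{middle} of block $i$ is $\tau(i+[c_3/8,1-c_3/8])$. Call the block \emph{useful} if $\gamma^0$ spends time at least $c_3\tau/4$ in $S$ during its middle. The number $J'$ of useful blocks satisfies $c_3T\le c_3T/4+c_3T/4+J'\tau$. Hence $J'\ge c_3J/2\ge8$. For a useful block $i$, let $\mathcal J_i$ consist of the free cells whose cores $\gamma^0$ visits during its middle.

If $i\notin I$, then $\alpha_I=0$ on block $i$. By~\eqref{eq:lane}, $\gamma^I$ spends time at least $c_3\tau/4$ of this block in the plateaus of $\mathcal J_i$.

If $i\in I$, then $\gamma^I$ never meets a cell of $\mathcal J_i$. Otherwise $\gamma^I(t)$ and $\gamma^0(t')$ would share a cell, with $t'$ in the middle of block $i$. By~\eqref{eq:lane} and the choice of $U$,
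\[
c_2\big(|t-t'|+\alpha_I(t)\big)\le|\gamma^0(t)-\gamma^0(t')+\alpha_I(t)b_*|\le(\sqrt d+1/8)\ell<c_2A\ell .
\]
This gives $|t-t'|<c_3\tau/16$, hence $\alpha_I(t)=A\ell$, which contradicts the same inequality.

By the Varshamov--Gilbert bound~\cite[Lemma~2.9]{tsybakov}, there are at least $2^{J'/8}$ sets of useful blocks whose pairwise symmetric differences have at least $J'/8$ elements. Order any two of them so that $|I'\setminus I|\ge J'/16$. Then $\gamma^I$ spends time at least $c_3\tau J'/64\ge cT$ in the plateaus of $\bigcup_{i\in I'\setminus I}\mathcal J_i$, and $\gamma^{I'}$ misses these cells. The logarithm of the size of this family is at least $cT\ell^{-1/r}$. The larger of the families from Steps~3 and~4 has the stated size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
(i) Fix a component $e_i$. For a plan $\gamma$ of duration $T_\gamma\le T$, put $X_\gamma=\int_0^{T_\gamma}e_i(\gamma(t))\,dt$. By Lemma~\ref{lem:dom} and (P3),
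\[
\Var X_\gamma\le C\ell^{2\beta}\int_0^T\!\!\int_0^T\exp(-c|t-t'|/\ell)\,dt\,dt'\le C\varsigma^2 .
\]
Let $0<\theta\le1$, and suppose that two plans satisfy
\begin{equation}\label{eq:close}
0\le T_{\gamma'}-T_\gamma\le\theta\min\{T,\ell\},\qquad|\gamma-\gamma'|\le\theta\ell\ \text{ on }[0,T_\gamma].
\end{equation}
Apply Lemma~\ref{lem:dom} to the difference of their occupation measures on $[0,T_\gamma]$. The integrand is a second difference of $K$, bounded by $C\theta^2\exp(-c|t-t'|/\ell)$. The integral over the remaining part of $\gamma'$ has variance at most $C\ell^{2\beta}\theta^2\min\{T,\ell\}^2$. Therefore $\E(X_\gamma-X_{\gamma'})^2\le C\theta^2\varsigma^2$.

Extend each plan to $[0,T]$ by setting its $r$th derivative to zero after $T_\gamma$. On $[0,1]$, the function $t\mapsto\gamma(Tt)$ is a polynomial of degree less than $r$ with bounded coefficients, plus $T^r$ times an element of a fixed ball of $W^{r,\infty}$. This ball has metric entropy at most $C\epsilon^{-1/r}$ at uniform accuracy $\epsilon$~\cite{kolmogorov}. The durations can be sorted into at most $2/(\theta\ell)$ intervals of length $\theta\min\{T,\ell\}$. Hence the plans split into classes within which~\eqref{eq:close} holds, and the logarithm of the number of classes is at most
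\[
C\Big(T(\theta\ell)^{-1/r}+\log\frac{2}{\theta\ell}\Big)\le\frac{CH}{\theta}.
\]
Dudley's inequality gives $\E\sup|X_\gamma|\le C\varsigma\sqrt H$. Since $H\ge\log N$, concentration and a union bound over the $m$ components prove (i).

(ii) Take $D$ from Lemma~\ref{lem:plans}, and condition on the $\sigma$-field of Lemma~\ref{lem:coef}. Discard the cells on which $s_j\ge c$ fails, and let $\mathcal G$ be the resulting family of plans. There are finitely many possible sets of discarded cells, so $\mathcal G$ can be chosen measurably. For $\gamma\in\mathcal G$, the integral of $h_1-\nu_1$ along $\gamma$ is an $\mathcal F$-measurable number plus
\[
X_\gamma=\sum_js_jg_j\int_0^T\phi_j(\gamma(t))\,dt .
\]
By (P3), a plan spends time at most $C\min\{T,\ell\}$ in each cell. The conditional variance of $X_\gamma$ is thus at most $C\varsigma^2$.

Take distinct $\gamma,\gamma'\in\mathcal G$, ordered as in Lemma~\ref{lem:plans}. For each free cell $j$ missed by $\gamma'$, let $t_j$ be the time that $\gamma$ spends in its plateau. Then $\sum_jt_j\ge cT$. Since the speed is at most $L$, at most $C(1+T/\ell)$ of the $t_j$ are nonzero. By the Cauchy--Schwarz inequality,
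\[
\E\big[(X_\gamma-X_{\gamma'})^2\mid\mathcal F\big]\ge c\ell^{2\beta}\sum_jt_j^2\ge\frac{c\,\ell^{2\beta}T^2}{1+T/\ell}\ge c\varsigma^2 .
\]
Sudakov's inequality gives $\E[\max_{\mathcal G}|X_\gamma|\mid\mathcal F]\ge c\varsigma\sqrt H$. By concentration, the maximum is at least half this bound except with conditional probability $\exp(-cH)\le N^{-c}$. By Anderson's inequality, the same is true after the $\mathcal F$-measurable numbers are added. Taking expectations proves (ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:control}}\label{app:control}

Put $e=h-\nu$, $e_x(t)=e(\xi(t),x(t))$ and $e_d(t)=e(z_d(t))$. Constants may now depend on $\Lambda$, and we take $\omega\ge1$. We first bound the feedback. We then write the uncompensated uncertainty as a small term plus the derivative of a small signal.

\begin{lemma}[Bound on the feedback]\label{lem:fb}
There is $\rho_1>0$ such that, for $|y|\le\rho_1$, the feedback $k_c$ exists, is continuous in $x$, and satisfies $|k_c|\le C|y|$. Consequently $q=\hat F(\xi,x,u_d+k_c)-\dot x_d$ satisfies $|q|\le C|y|$.
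\end{lemma}

\begin{proof}
Choose $\rho_1$ so that, for $|y|\le2\rho_1$, the energy is smooth and $(\xi,x_d+y)\in\mathcal Q$. By Finsler's lemma and compactness, there is $\varrho>0$ for which $L_fM+2\lambda M-\varrho MBB^\top M$ is uniformly negative definite. Consider
\[
k=\nu(\xi,x_d)-\nu(\xi,x)-\tfrac{\varrho}{2}B(x_d)^\top M(x_d)y,
\]
which satisfies $|k|\le C|y|$. The function $\mathcal E(x_d,y)-y^\top M(x_d)y$ is smooth and vanishes to third order at $y=0$. With $X=f+Ba$, the left side of~\eqref{eq:qp} plus $2\lambda\mathcal E$ therefore equals
\[
y^\top\big(L_XM+2\lambda M-\varrho MBB^\top M\big)y+O(|y|^3),
\]
with the matrices evaluated at $x_d$. Assumption~\ref{as:ccm} gives $L_XM=L_fM$. After decreasing $\rho_1$, this $k$ is strictly feasible for $0<|y|\le\rho_1$. The least-norm solution of a strictly feasible affine inequality is continuous in the coefficients. Finally, $|k_c|\le|k|\le C|y|$, which also gives continuity at $y=0$.
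\end{proof}

Solutions thus exist locally. Consider any solution on an interval $[0,T']$ on which $\bar\rho:=\sup|y|\le\rho_1$. There,
\begin{equation}\label{eq:err}
\dot y=q+B(x)(u_a+e_x).
\end{equation}
Let $\kappa$ be the impulse response of $\mathcal C$. It is bounded, decays exponentially and has integral one. Define
\[
(\mathcal Tg)(t)=\int_0^\infty\omega\kappa(\omega\theta)\int_{\max\{t-\theta,0\}}^{t}g(t')\,dt'\,d\theta .
\]
Then $|\mathcal Tg|\le C\omega^{-1}\sup|g|$ and $|\mathcal T\dot g|\le C\sup|g|$. Splitting the inner integral into at most $1+\omega\theta$ windows gives
\begin{equation}\label{eq:window}
|\mathcal Te_d|\le C[e]_\omega\le C\Lambda/\omega .
\end{equation}

\begin{lemma}[Uncompensated uncertainty]\label{lem:ua}
On $[0,T']$ we have $u_a+e_x=\dot w+\eta$, where $w(0)=0$ and
\[
|\eta|\le C\Gamma^{-1/2},\qquad|w-\mathcal Te_d|\le C\big(\bar\rho/\omega+\Gamma^{-1/2}\big).
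\]
Moreover $|\dot x|\le C$.
\end{lemma}

\begin{proof}
Since $|\hat\mu|\le2\Lambda$, we have $|u_a|\le C$. By~\eqref{eq:err}, $|\dot x|\le C$, and hence $|\dot e_x|\le C$. The prediction error obeys $\dot{\tilde x}=A_m\tilde x+B(x)(\hat\mu-e_x)$. As in the standard argument of~\cite{hovakimyan}, put
\[
W=\tilde x^\top P\tilde x+\Gamma^{-1}|\hat\mu-e_x|^2 .
\]
By~\eqref{eq:proj}, $\dot W\le-c|\tilde x|^2+C/\Gamma\le-cW+C/\Gamma$. Also $W(0)\le C/\Gamma$, so $|\tilde x|\le C\Gamma^{-1/2}$.

Set $\vartheta=B^\dagger(x)\tilde x$ and $\eta=\big(\frac{d}{dt}B^\dagger(x)+B^\dagger(x)A_m\big)\tilde x$. Both are bounded by $C\Gamma^{-1/2}$, and $\hat\mu=e_x+\dot\vartheta-\eta$. Differentiation gives $\frac{d}{dt}\mathcal T\hat\mu=\hat\mu+u_a$. Therefore $w=\mathcal T\hat\mu-\vartheta$ satisfies $w(0)=0$ and $\dot w=u_a+e_x-\eta$. Finally,
\[
w-\mathcal Te_d=\mathcal T(e_x-e_d)+\mathcal T\dot\vartheta-\mathcal T\eta-\vartheta,
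\]
and $|e_x-e_d|\le\Lambda\bar\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:control}]
Put $\bar y=y-B(x)w$ and $\bar w=\sup_{[0,T']}(|w|+|\eta|)$. By~\eqref{eq:err} and Lemma~\ref{lem:ua},
\begin{equation}\label{eq:ybar}
\dot{\bar y}=q+B(x)\eta-\Big(\frac{d}{dt}B(x)\Big)w,\qquad\bar y(0)=0 .
\end{equation}
For large $\omega_0$ and $\Gamma_0$, Lemma~\ref{lem:ua} and~\eqref{eq:window} give $|\bar y|\le2\rho_1$.

\emph{Upper bound.} At a fixed time, with $q$ held fixed, define
\[
\Phi(y')=\partial_{x_d}\mathcal E(x_d,y')\,\dot x_d+\partial_y\mathcal E(x_d,y')\,q+2\lambda\mathcal E(x_d,y').
\]
By~\eqref{eq:qp}, $\Phi(y)\le0$. Since $\partial_y\mathcal E(\cdot,0)=0$, we have $|\nabla\Phi(y')|\le C(|y'|+|q|)$. Together with $|y-\bar y|\le C\bar w$ and $|q|\le C|y|$, this gives $\Phi(\bar y)\le C(|\bar y|+\bar w)\bar w$. Using~\eqref{eq:ybar} and Young's inequality,
\[
\frac{d}{dt}\mathcal E(x_d,\bar y)\le-2\lambda\mathcal E(x_d,\bar y)+C(|\bar y|+\bar w)\bar w\le-\lambda\mathcal E(x_d,\bar y)+C\bar w^2 .
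\]
Hence $|\bar y|\le C\bar w$, and
\[
\bar\rho\le C\bar w\le C\big([e]_\omega+\bar\rho/\omega+\Gamma^{-1/2}\big).
\]
For large $\omega_0$ the middle term is absorbed on the left. Since $[e]_\omega\le\Lambda/\omega$, the resulting bound is less than $\rho_1$ for large $\omega_0$ and $\Gamma_0$. By continuity, $|y|$ never reaches $\rho_1$. All controller states are bounded, so every solution continues to the end of its plan. This proves the first inequality.

\emph{Lower bound.} Take a plan with $T_f\le1/\omega\le1$, and any solution. From $B(x)w=y-\bar y$ and~\eqref{eq:ybar},
\[
|w(t)|\le C\rho+C\int_0^t\big(\rho+\Gamma^{-1/2}+|w(t')|\big)\,dt' .
\]
Gronwall's inequality gives $|w|\le C(\rho+\Gamma^{-1/2})$. By Lemma~\ref{lem:ua}, $\mathcal Te_d$ obeys a bound of the same form. The function $I(t)=\int_0^te_d(t')\,dt'$ solves
\[
I(t)=(\mathcal Te_d)(t)+\int_0^t\omega\kappa(\omega\theta)\,I(t-\theta)\,d\theta .
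\]
Since $\omega T_f\le1$, another use of Gronwall's inequality gives
\[
|I(T_f)|\le\exp(\|\kappa\|_\infty)\sup|\mathcal Te_d|\le C\big(\rho+\Gamma^{-1/2}\big).
\]
Taking the supremum over these plans proves the second inequality.
\end{proof}

\end{document}
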